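# The Least Informative Uncoupled Complete Data for Recursive Cramér–Rao Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hero–Fessler recursion for the Cramér–Rao (CR) bound takes its diagonal splitting matrix from complete data whose likelihood factors over the parameters. We ask how little Fisher information such uncoupled complete data can carry when every latent-variable construction is allowed. For a scalar channel observed through an incoherent orthogonal matrix, we find the exact high-dimensional limit. It is the least precision of a Gaussian channel from which the given channel can be simulated. For additive noise with Fisher information $J$ and largest Gaussian component of variance $\sigma_*^2$, the best convergence factor therefore tends to $1-J\sigma_*^2$. For logistic or Student observations, the required information is unbounded. Emission tomography behaves differently. We construct uncoupled complete data whose information stays bounded at cold pixels, even without background events. A second construction matches the best diagonal splitting at high counts, for all images simultaneously.

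**Index Terms**—Complete–incomplete-data problem, Fisher information, comparison of experiments, matrix splitting, emission tomography.

## I. INTRODUCTION

The CR bound for a parameter $\theta\in\mathbb R^n$ is the inverse of the Fisher information $F_Y$ of the observation $Y$. When $n$ is large, it can be approached from below by the recursion of Hero and Fessler [1],
$$B^{(k+1)}=(I-F^{-1}F_Y)B^{(k)}+F^{-1},\qquad B^{(0)}=0,\tag{1}$$
where $F\ge F_Y$ is easy to invert. They take $F=F_X$, the information of the complete data $X$ of an EM algorithm. If the likelihood of $X$ factors over the parameters, then $F_X$ is diagonal. The same factorization makes the M step separable and lets a Gibbs sampler update all parameters in parallel.

Algebraically, any diagonal $F\ge F_Y$ will do. This paper asks how much is lost by requiring that $F$ come from such *uncoupled* complete data.

Earlier work reduces the complete-data information within particular families. Feder and Weinstein [2] and Figueiredo and Nowak [3] divide Gaussian noise among the parameters. For emission computed tomography (ECT), the complete data of Shepp and Vardi [4] are reduced in [5], [6] through the treatment of attenuation and known background events. Meng and van Dyk [7] optimize a working parameter, and Yu [8] removes the overlap of mixture components. To our knowledge, the only previous lower bound covering all uncoupled complete data is the data processing inequality $F_X\ge F_Y$.

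We show that this inequality can be far from attainable. For incoherent linear mixing followed by a scalar channel, the answer is governed by Blackwell's order on experiments [9] rather than by the Fisher information of the channel (Theorem 1). For orthogonal mixing, dividing Gaussian noise as in [2], [3] is asymptotically optimal among all constructions. If the channel contains no Gaussian noise to divide, every construction has unbounded information.

We end with ECT. It is observed in [1] that (1) slows down near a point source when the Shepp–Vardi data are used. We show that complete data made of independent per-pixel parts cannot do better. General uncoupled complete data can. Their rate is controlled by the dynamic range of the projections instead of that of the image (Theorem 2), and at high counts they lose nothing to the best diagonal splitting (Theorem 3).

## II. UNCOUPLED COMPLETE DATA

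### A. Background and General Assumptions

The parameter set is a product of open intervals. We write $\partial_j=\partial/\partial\theta_j$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letter $G$ denotes a standard Gaussian variable or vector, independent of everything else.

As in [1], $X$ is *complete data* for $Y$ if the conditional law of $Y$ given $X$ does not depend on $\theta$. We call $X$ *uncoupled* if it has a density
$$f_X(x;\theta)=\prod_{j=1}^n g_j(x;\theta_j)\tag{2}$$
with respect to a $\sigma$-finite measure, where each $g_j\ge0$ is continuously differentiable in $\theta_j$, and if
$$[F_X(\theta)]_{ij}=\int_{f_X>0}\frac{\partial_if_X\,\partial_jf_X}{f_X}$$
is finite and continuous in $\theta$. Every factor in (2) may depend on all of $x$, so $X$ need not consist of independent parts. Replacing $X$ by $(X,Y)$ preserves (2) and $F_X$. We therefore assume that $Y$ is a function of $X$.

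When $F_Y>0$, the root convergence factor of (1) with $F=F_X$ is
$$\rho(I-F_X^{-1}F_Y)=1-1/\kappa_X,\qquad \kappa_X=\min\{\kappa:F_X\le\kappa F_Y\}.$$
For a positive definite matrix $M$, put
$$\kappa^*(M)=\min\{\kappa: M\le D\le\kappa M\text{ for some diagonal }D\}.$$
The best diagonal splitting has convergence factor $1-1/\kappa^*(F_Y)$.

### B. Consequences of the Factorization

**Lemma 1:** If $X$ is uncoupled, then $F_X$ is diagonal. If moreover $\theta$ is drawn from $N(0,I)$, its coordinates are independent given $X$. The location Fisher information $I_j(X)$ of the posterior density of $\theta_j$ satisfies
$$E I_j(X)=1+E[F_X(\theta)]_{jj},\qquad E\operatorname{var}(\theta_j|X)\ge\frac1{1+E[F_X(\theta)]_{jj}}.\tag{3}$$

*Proof:* For $i\ne j$, (2) gives $[F_X]_{ij}=\int\partial_i\partial_jf_X$. By Cauchy–Schwarz, $\int|\partial_jf_X|$ and $\int|\partial_i\partial_jf_X|$ are locally bounded in $\theta$. Fubini's theorem and $\int f_X=1$ then show that $[F_X]_{ij}$ integrates to zero over every rectangle in $(\theta_i,\theta_j)$. Being continuous, it vanishes. The same argument on intervals shows that the score has mean zero for almost every $\theta$.

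The posterior factors by (2), and its $j$th score is $\partial_j\ln f_X-\theta_j$. This proves the first part of (3). The second is the van Trees inequality [10], and follows from $\operatorname{var}(\theta_j|X)\ge1/I_j(X)$ and Jensen's inequality. ∎

## III. THE COST OF UNCOUPLING UNDER INCOHERENT MIXING

### A. The High-Dimensional Limit

Let $W(\cdot|t)$, $t\in\mathbb R$, be distributions on $\mathbb R$ that are continuous in $t$ in total variation. Given an $m\times n$ matrix $H$ and $\theta\in\mathbb R^n$, the observations are independent, with
$$Y_d\sim W(\cdot\,|(H\theta)_d),\qquad d=1,\dots,m.$$
Define
$$c(H)=\inf_X\sup_\theta\|F_X(\theta)\|,$$
where $X$ ranges over all uncoupled complete data. Let $\gamma$ be the infimum of the numbers $\gamma'>0$ for which some Markov kernel $Q$ satisfies
$$W(\cdot|t)=E\,Q(\cdot\,|\,t+G/\sqrt{\gamma'})\quad\text{for all }t.\tag{4}$$
In both definitions, an empty infimum is $\infty$.

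**Theorem 1:** For every nonzero $H$, $c(H)\le\gamma\|H\|^2$. Conversely, let $H=H_n$ be $m\times n$ matrices with $m\ge n$ and rows of unit norm, such that
$$\|H\|\le K,\qquad \epsilon_n:=\max_{d,j}|H_{dj}|\to0,\tag{5}$$
where $K$ is fixed. Then every sequence of uncoupled complete data satisfies
$$\liminf_{n\to\infty}\frac1m E\operatorname{trace}\big(HF_X(\theta)H^T\big)\ge\gamma,\qquad\theta\sim N(0,I).\tag{6}$$
In particular, $\liminf c(H_n)\ge\gamma$, and $c(H_n)\to\gamma$ if the $H_n$ are orthogonal.

Normalized Hadamard and discrete cosine matrices satisfy (5). So, almost surely, do matrices of independent random signs $\pm n^{-1/2}$ with $m/n$ bounded.

*Proof:* Suppose that (4) holds. Following [3], put $X=\theta+G/(\sqrt{\gamma'}\|H\|)$, so that $F_X=\gamma'\|H\|^2I$. The covariance of $HX$ is at most $I/\gamma'$. Add independent Gaussian noise to raise it to $I/\gamma'$, and apply $Q$ to each coordinate. The result has the law of $Y$, which proves the upper bound.

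For the converse, draw $\theta\sim N(0,I)$ and set
$$T=H\theta,\quad \hat T=E[T|X],\quad w_j=\operatorname{var}(\theta_j|X),\quad S_{dj}=H_{dj}^2,\quad V=Sw.$$
The rows of $S$ sum to one. Jensen's inequality gives $Ew_j^2\le3$ and $EV_d^2\le3$. Every pair $(T_d,Y_d)$ has the same law $\Pi$, that of a standard Gaussian input to $W$ and its output.

*Step 1: The posterior errors are nearly Gaussian.* Let $e_j=\theta_j-E[\theta_j|X]$, so that $E|e_j|^3\le8E|\theta_j|^3<13$. The $e_j$ are independent given $X$. Replacing them one at a time by Gaussian variables with the same conditional variances gives
$$E\Big|E\big[e^{i\xi(T_d-\hat T_d)}\big|X\big]-e^{-\xi^2V_d/2}\Big|\le|\xi|^3\sum_j|H_{dj}|^3E|e_j|^3\le13|\xi|^3\epsilon_n.\tag{7}$$

*Step 2: The variances cannot adapt to individual measurements.* Let $\phi:\mathbb R\to[-1,1]$ be 1-Lipschitz. Let $\eta:\mathbb R^2\to[-1,1]$ be continuous with mean zero under $\Pi$, and write $\eta_d=\eta(T_d,Y_d)$. We claim that
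$$E\,\frac1m\sum_d\phi(V_d)\eta_d\to0.\tag{8}$$

We use the Gaussian Brascamp–Lieb inequality in the form of [11, Theorem 1(i)]. If $T$ is centered Gaussian with unit variances and covariance at most $pI$, then
$$E\prod_df_d(T_d)\le\prod_d\big(Ef_d(T_d)^p\big)^{1/p}$$
for nonnegative measurable $f_d$. Take $p=K^2$ and $f_d(t)=E[e^{a_d\eta_d}|T_d=t]$. Jensen's inequality and Hoeffding's lemma give $Ef_d(T_d)^p\le e^{p^2a_d^2/2}$. Hence
$$E\exp\Big(\sum_da_d\eta_d\Big)\le e^{K^2\|a\|^2/2},\qquad a\in\mathbb R^m.\tag{9}$$

Fix $R,\delta>0$ and let $\mathcal V=\{Su:\|u\|\le R\sqrt n\}$. Then $V\in\mathcal V$ except with probability at most $3/R^2$. Let $N$ be the least number of balls of radius $\delta\sqrt m$ that cover $\mathcal V$. Sudakov's inequality [12, Sec. 7.4] gives, with an absolute constant $C$,
$$\delta\sqrt{m\ln N}\le C\,E\sup_{v\in\mathcal V}G^Tv\le CR\sqrt n\Big(\sum_{d,j}H_{dj}^4\Big)^{1/2}\le CRm\epsilon_n.$$
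Thus $\ln N=o(m)$. By (9), the maximum of $|\sum_d\phi(v_d)\eta_d|$ over the $N$ centers $v$ has expectation at most $K\sqrt{2m\ln(2N)}$. The left side of (8) is therefore bounded in absolute value by
$$3/R^2+\delta+K\sqrt{2\ln(2N)/m}.$$
Let $n\to\infty$, then $R\to\infty$ and $\delta\to0$. This proves (8).

*Step 3: Passage to a scalar channel.* Choose $d$ uniformly at random, independently of everything else. The laws of $(T_d,\hat T_d,V_d,Y_d)$ are tight. Pass to a subsequence along which $EV_d$ tends to its upper limit and the quadruple converges in law to $(T_0,\hat T_0,V_0,Y_0)$.

Since $(\hat T_d,V_d,Y_d)$ is a function of $X$, (7) implies
$$E\Big[\big(e^{i\xi(T_0-\hat T_0)}-e^{-\xi^2V_0/2}\big)\psi(\hat T_0,V_0,Y_0)\Big]=0$$
for every $\xi$ and every bounded continuous $\psi$. By (8), $V_0$ is independent of $(T_0,Y_0)$. Consequently, for almost every value $v$ of $V_0$, the following hold given $V_0=v$:

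- $(T_0,Y_0)$ has law $\Pi$.
- $T_0-\hat T_0$ is $N(0,v)$ and independent of $(\hat T_0,Y_0)$.

Dividing characteristic functions shows that $v\le1$ and $\hat T_0\sim N(0,1-v)$.

Suppose $0<v<1$, and put $U=\hat T_0/(1-v)$. The pair $(T_0,U)$ is Gaussian, and $U-T_0$ is independent of $T_0$ with variance $v/(1-v)$. Also, $T_0\to U\to Y_0$ is a Markov chain. The conditional law of $Y_0$ given $U$ therefore satisfies (4) with $\gamma'=(1-v)/v$ for almost all $t$, and by continuity for all $t$. It follows that $v\le1/(1+\gamma)$.

This bound is trivial if $v=0$. If $v=1$, then $Y_0$ is independent of $T_0$, so $\gamma=0$ and the bound holds again.

*Step 4: Return to Fisher information.* Put $\beta_j=m^{-1}\sum_dH_{dj}^2$. These weights sum to one. Step 3 and the uniform integrability of $V_d$ give
$$\limsup_{n\to\infty}\sum_j\beta_jE\operatorname{var}(\theta_j|X)\le\frac1{1+\gamma}.\tag{10}$$
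By (3) and Jensen's inequality, the sum in (10) is at least $(1+\sum_j\beta_jE[F_X]_{jj})^{-1}$. Since $F_X$ is diagonal, this proves (6). ∎

### B. Additive Noise

Let $Y=H\theta+Z$, where the $Z_d$ are i.i.d. with finite location Fisher information $J$. Let $\sigma_*^2$ be the supremum of the $s\ge0$ for which $N(0,s)$ is a convolution factor of the noise law. For orthogonal $H$ we have $F_Y=JI$, so the algebraic choice $F=JI$ terminates (1) in one step.

**Corollary 1:** For orthogonal matrices satisfying (5),
$$\inf_X\sup_\theta\rho(I-F_X^{-1}F_Y)\to1-J\sigma_*^2.$$
The left side is read as 1 if no uncoupled complete data exist.

*Proof:* The left side equals $1-J/c(H)$, so it suffices to show that $\gamma=1/\sigma_*^2$. This is a case of Boll's convolution theorem (see [13]), and has a short direct proof.

A Gaussian factor of variance $s$ gives (4) with $\gamma'=1/s$. Conversely, assume (4) with $\gamma'=1/s$. Take $T\sim N(0,a)$, $U=T+\sqrt sG$, and $Y'\sim Q(\cdot|U)$. Then $Y'-T$ has the noise law, and it is the sum of $Y'-E[T|U]$ and $E[T|U]-T$. The second term is $N(0,as/(a+s))$ and independent of $(U,Y')$. Let $a\to\infty$. ∎

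When $\sigma_*=0$, the characteristic function $\varphi$ of the noise gives a rate of divergence.

**Proposition 1:** Let $H$ be orthogonal with entries $\pm n^{-1/2}$. If $|\varphi(\xi)|\ge3/\sqrt n$, then
$$1+c(H)\ge\frac{\xi^2}{2\ln n}.\tag{11}$$
For Cauchy noise, $c(H)$ is of exact order $\ln n$. For gamma noise of shape $a>2$, it is at least of order $n^{1/a}/\ln n$.

*Proof:* A variable $U$ with location information $I_U$ satisfies $|Ee^{i\xi U}|^2\le(1+\xi^2/I_U)^{-1}$ [14]. To see this, shift $U$ so that $Ee^{i\xi U}$ is real. Integration by parts and Cauchy–Schwarz give
$$\xi^2(E\cos\xi U)^2\le I_UE\sin^2\xi U\le I_U\big(1-(E\cos\xi U)^2\big).$$

Draw $\theta\sim N(0,I)$, and put $\bar I=n^{-1}\sum_jI_j(X)$ and $\hat\varphi=n^{-1}\sum_dE[e^{i\xi Z_d}|X]$. Lemma 1 and the convexity of $x\mapsto\ln(1+1/x)$ yield
$$|\hat\varphi|\le\prod_j\Big(1+\frac{\xi^2}{nI_j}\Big)^{-1/2}\le\Big(1+\frac{\xi^2}{n\bar I}\Big)^{-n/2}.$$
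On the other hand, $\hat\varphi$ has mean $\varphi(\xi)$ and variance at most $1/n$. So $|\hat\varphi|\ge n^{-1/2}$ with probability at least $3/4$. On that event,
$$\xi^2/\bar I\le n(n^{1/n}-1)\le\tfrac32\ln n.$$
Hence $E\bar I\ge\xi^2/(2\ln n)$, and (3) gives (11). The two lower bounds follow from $|\varphi(\xi)|=e^{-|\xi|}$ and $|\varphi(\xi)|=(1+\xi^2)^{-a/2}$.

Cauchy noise is conditionally Gaussian with i.i.d. precisions $\omega_d\sim\chi_1^2$. Take $X=(\omega,\ \theta+G/\sqrt{\max_d\omega_d})$, and add Gaussian noise as in Theorem 1. Then $F_X=(E\max_d\omega_d)I$, whose norm is $O(\ln n)$. ∎

### C. Remarks

1) For probit observations, $\gamma=1$, although the channel's Fisher information is at most $2/\pi$. Indeed, a probability of the form (4) has slope at most $\sqrt{\gamma'/2\pi}$ in $t$, and the probit curve has slope $1/\sqrt{2\pi}$ at zero. The latent variables of Albert and Chib [15], divided as in [3], are thus asymptotically optimal in the orthogonal case.

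2) For logistic observations, $\gamma=\infty$, although the Fisher information is at most $1/4$. Probabilities of the form (4) extend to entire functions of $t$, whereas the logistic function has poles. Student densities are not entire either, so they have $\sigma_*=0$.

3) Inequality (10) uses only the factorization (2). In a stationary Gibbs sampler that alternates between $X$ and $\theta$ given $Y$, the mean squared step of $\theta_j$ is $2E\operatorname{var}(\theta_j|X)$. For logistic regression under (5) with a standard Gaussian prior, the $\beta$-weighted mean squared step therefore tends to zero for every uncoupled augmentation. This does not restrict samplers that update $\theta$ by solving a linear system, such as the probit data augmentation sampler analyzed in [16].

4) A nonnegative matrix with unit rows has $\|H\|\ge\|H\mathbf 1\|/\sqrt n\ge\sqrt{m/n}/\epsilon_n$. Condition (5) thus excludes the systems considered next.

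## IV. APPLICATION TO ECT IMAGE RECONSTRUCTION

Let $P$ be a nonnegative $m\times n$ matrix with no zero row, and let $\theta\in(0,\infty)^n$. The counts $Y_d$ are independent Poisson variables with means $\mu_d=(P\theta)_d$. Write
$$\bar\theta_d=\mu_d\Big/\sum_jP_{dj}$$
for the average intensity seen by detector $d$. The information matrices of $Y$ and of the Shepp–Vardi data are [1]
$$F_Y=P^T\operatorname{diag}(1/\mu_d)P,\qquad F_{\rm SV}=\operatorname{diag}\Big(\sum_dP_{dj}/\theta_j\Big).$$
Whenever $\kappa$ appears, we assume that $P$ has rank $n$. If some $\theta_j\to0$ while all $\mu_d$ stay bounded away from zero, then
$$\kappa_{\rm SV}\ge[F_{\rm SV}]_{jj}/[F_Y]_{jj}\to\infty.$$
This happens at a cold spot, and near a point source that every detector sees.

### A. Two Limitations

**Proposition 2:** Let $X$ be uncoupled complete data.

a) If $X$ consists of independent parts, and the law of the $j$th depends only on $\theta_j$, then $F_X\ge F_{\rm SV}$.

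b) Let $m=1$, $n\ge2$, and $P_{1j}=1/n$, so that $F_Y\le I/(n\bar\theta_1)$. If $F_X\le CI/(n\bar\theta_1)$ for all $\theta$, then $C\ge4(1-1/n)$.

*Proof:* In a), $[F_X]_{jj}$ depends only on $\theta_j$ and is at least $\sum_dP_{dj}^2/\mu_d$. Let all other intensities tend to zero.

For b), we adapt the Hellinger argument used for communication protocols in [17]. Take expectations at $\theta=t\mathbf 1$, and let $\ell_j=g_j(X;\epsilon)/g_j(X;t)$ with $0<\epsilon<t$. Then
$$E\Big[1_{\{Y\ge1\}}\prod_j\ell_j\Big]\le\Pr\nolimits_{\epsilon\mathbf 1}(Y\ge1)\le\epsilon.$$
As $\epsilon\to0$, it follows that $\min_j\ell_j\to0$ in probability on $\{Y\ge1\}$. Thus
$$\liminf_{\epsilon\to0}\sum_jE(1-\sqrt{\ell_j})^2\ge1-e^{-t}.$$
Integrating $\partial_j\sqrt{f_X}$ along the $j$th coordinate and applying Cauchy–Schwarz gives
$$E(1-\sqrt{\ell_j})^2\le\frac t4\int_\epsilon^t[F_X]_{jj}\,d\theta_j\le\frac{Ct}{4(n-1)}.$$
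Sum over $j$, divide by $t$, and let $t\to0$. ∎

An improvement must therefore give up independence, and in general it must accept a constant factor at low counts.

### B. Complete Data Without the Cold-Pixel Slowdown

A known background can be shared among the pixels to replace $1/\theta_j$ by $1/(\theta_j+\text{constant})$ [6]. In the next lemma, the brighter pixels on a ray play the role of that background.

**Lemma 2:** Let $\alpha_j>0$ be finitely many weights that sum to one, and write $\bar\tau=\sum_j\alpha_j\tau_j$ for $\tau_j>0$. There is a representation $\bar\tau=\int g(z;\tau)\,dz$ in which $g(z;\cdot)$ is a product of smooth, positive, log-concave functions of the individual $\tau_j$, and
$$\int g\,\Big(-\frac{\partial^2\ln g}{\partial\tau_j^2}\Big)dz\le\frac{40\,\alpha_j}{\tau_j+\bar\tau}.\tag{12}$$
The representation may be differentiated twice under the integral, and the left side of (12) is continuous in $\tau$.

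*Proof:* For $s>0$, put
$$b_j=\frac{s\tau_j^2}{1+s\tau_j},\qquad r_j=\frac{\tau_j}{1+s\tau_j},\qquad\lambda_j=s\tau_j-\ln(1+s\tau_j).$$
With bars denoting $\alpha$-averages, $\bar b+\bar r=\bar\tau$ and $\partial\bar\lambda/\partial s=\bar b$.

Let $z$ consist of two numbers $s,v>0$ and four pixel labels $j_1,j_2,j_3,l$, with Lebesgue and counting measure. Define
$$g(z;\tau)=\alpha_l(1+vr_l)\Big(\prod_{i=1}^3\alpha_{j_i}b_{j_i}\Big)e^{-\bar\lambda-v\bar b}.\tag{13}$$
This is a product over pixels. Summing over the labels and integrating gives
$$\int_0^\infty\!\!\int_0^\infty\bar b^3(1+v\bar r)e^{-\bar\lambda-v\bar b}\,dv\,ds=\bar\tau\int_0^\infty\bar b\,e^{-\bar\lambda}ds=\bar\tau.$$

Fix $j$, put $x=s\tau_j$, and let primes denote derivatives in $\tau_j$. Then
$$-b_j(\ln b_j)''=\frac{s(2+4x+x^2)}{(1+x)^3},\qquad\lambda_j''=\frac{s^2}{(1+x)^2},$$
$$r_j'=\frac1{(1+x)^2},\qquad b_j''=-r_j''=\frac{2s}{(1+x)^3}.$$
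In particular, every factor of (13) is log-concave.

Now sum the integrand of (12) over the labels and integrate over $v$. Apart from the common factor $\alpha_je^{-\bar\lambda}$, the contributions are as follows.

| Factor of (13) | Contribution |
|---|---|
| $b_{j_1}b_{j_2}b_{j_3}$ | $3\bar\tau s(2+4x+x^2)/(1+x)^3$ |
| $e^{-\bar\lambda}$ | $\bar\tau\bar b\,s^2/(1+x)^2$ |
| $e^{-v\bar b}$ | $(\bar b+2\bar r)b_j''$ |
| $1+vr_l$ | at most $2(r_j')^2+\bar b\,b_j''$ |

Since $\bar be^{-\bar\lambda}=-\partial e^{-\bar\lambda}/\partial s$, integration by parts in $s$ replaces the second contribution by $2\bar\tau s/(1+x)^3$. The total is then at most
$$\frac{3\bar\tau s(2+x)^2}{(1+x)^3}+\frac2{(1+x)^4}\le\frac{12\bar\tau s}{1+x}+\frac2{(1+x)^2}.$$

Jensen's inequality gives $e^{-\bar\lambda}\le(1+s\bar\tau)e^{-s\bar\tau}$. With $u=s\bar\tau$ and $q=\tau_j/\bar\tau$, the left side of (12) is thus at most
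$$\frac{\alpha_j}{\bar\tau}\int_0^\infty(1+u)e^{-u}\Big[\frac{12u}{1+qu}+\frac2{(1+qu)^2}\Big]du=\frac{\alpha_j}{\bar\tau}\int_0^\infty\frac{(12u+14u^2)e^{-u}}{1+qu}\,du,$$
where the second term was integrated by parts. Since $(1+qu)(1+q/u)\ge(1+q)^2$, the last integral is at most
$$\frac{40+26q}{(1+q)^2}\le\frac{40}{1+q}.$$
This proves (12).

Finally, let $\tau$ range over a compact subset of the open orthant, and put $s_1=\min(s,1)$. Each $b_j$ is comparable to $s_1$, and the first two derivatives of $\ln g$ are $O(1+s+vs_1)$. Hence $g$, its first two derivatives, and the integrand of (12) are dominated by
$$C(1+s+vs_1)^2(1+v)s_1^3\,e^{-(s+vs_1)/C}$$
for some $C$. This function is integrable, which proves the last assertion. ∎

Such representations are assembled into complete data as follows. Suppose that for each count vector $y$ and each $d$,
$$\mu_d^{y_d}=\int h_{d,y}(z_d;\theta)\,dz_d,$$
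where $h_{d,y}\ge0$ factors over pixels and two derivatives may be taken under the integral. Give $X=(Y,z_1,\dots,z_m)$ the density
$$f_X=\prod_de^{-\mu_d}h_{d,y}(z_d;\theta)/y_d!.$$
This has the form (2) and the correct $Y$-marginal. Define
$$\Psi_{dj}(y)=\mu_d^{-y_d}\int h_{d,y}\,(-\partial_j^2\ln h_{d,y})\,dz_d.$$
Then $\int(\partial_jf_X)^2/f_X\,dz=\partial_j^2f_Y+f_Y\sum_d\Psi_{dj}$, and the corresponding off-diagonal integrals equal $\partial_i\partial_jf_Y$. Summing over $y$ gives
$$F_X=\operatorname{diag}\Big(E\sum_d\Psi_{dj}(Y)\Big).\tag{14}$$
In both constructions below, $\Psi_{dj}(y)$ is continuous in $\theta$ and bounded, locally uniformly in $\theta$, by a polynomial in $y$. So $F_X$ is continuous.

**Theorem 2:** For every $P$ there are uncoupled complete data such that, for all $\theta$,
$$[F_X(\theta)]_{jj}\le40\sum_d\frac{P_{dj}}{\theta_j+\bar\theta_d}.\tag{15}$$
Consequently, with $\mathbf 1$ denoting the uniform image,
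$$\kappa_X(\theta)\le40\min\Big\{\kappa_{\rm SV}(\theta),\ \frac{\max_d\bar\theta_d}{\min_d\bar\theta_d}\,\kappa_{\rm SV}(\mathbf 1)\Big\}.\tag{16}$$

*Proof:* Write $\mu_d^{y_d}=(\sum_jP_{dj})^{y_d}\bar\theta_d^{\,y_d}$. Apply Lemma 2 separately to each of the $y_d$ factors $\bar\theta_d$. Here $\tau_j=\theta_j$ and $\alpha_j=P_{dj}/\sum_iP_{di}$, over the pixels with $P_{dj}>0$. This gives
$$\Psi_{dj}(y)\le\frac{y_d}{\bar\theta_d}\,\frac{40\alpha_j}{\theta_j+\bar\theta_d}=\frac{y_d}{\mu_d}\,\frac{40P_{dj}}{\theta_j+\bar\theta_d},$$
and (14) yields (15).

It follows that $F_X(\theta)\le40F_{\rm SV}(\theta)$ and $F_X(\theta)\le40F_{\rm SV}(\mathbf 1)/\min_d\bar\theta_d$. Together with $F_Y(\theta)\ge F_Y(\mathbf 1)/\max_d\bar\theta_d$, these prove (16). ∎

### C. Optimality at High Counts

At high counts, the constant 40 can be brought down to one, and the counts themselves can select the splitting. Let $L$ be the largest number of nonzero entries in a row of $P$.

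**Theorem 3:** There is an absolute constant $C$ with the following property. For every $P$ of rank $n$, there is a single set of uncoupled complete data such that
$$\kappa^*(F_Y(\theta))\le\kappa_X(\theta)\le(1+C\delta)\,\kappa^*(F_Y(\theta))$$
for every $0<\delta\le1/10$ and every image satisfying
$$\min_d\mu_d\ge L/\delta+6\delta^{-2}\ln(m/\delta).\tag{17}$$

*Proof:* The left inequality holds because $F_X$ is diagonal and dominates $F_Y$. We construct $X$ to satisfy the right one.

*Choice of weights.* For each $y$, put $M=P^T\operatorname{diag}(1/(y_d+1))P$, and choose a diagonal $D$ with $M\le D\le\kappa^*(M)M$. The matrix $M$ is symmetric with nonnegative entries, and $\rho(D^{-1}M)\le1$. Taking a Perron vector of $D^{-1}M$ on each irreducible block gives a strictly positive $u$ with $Mu\le Du$ entrywise. For $P_{dj}>0$, set
$$\alpha_{dj}=P_{dj}u_j/(Pu)_d,\qquad t_{dj}=P_{dj}\theta_j.$$
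These are convexity weights of the kind used by De Pierro [18]. They depend on $y$ but not on $\theta$.

*Small counts.* If $y_d<5L$, apply Lemma 2 to each factor of $\mu_d^{y_d}$, with weights $\alpha_{dj}$ and $\tau_j=t_{dj}/\alpha_{dj}$. This gives
$$\Psi_{dj}(y)\le\frac{40\,y_dP_{dj}^2}{\alpha_{dj}\mu_d^2}.$$

*Large counts.* If $y_d\ge5L$, let $L_d$ be the number of nonzero entries in row $d$, and put $\nu_j=4+\alpha_{dj}(y_d+1-4L_d)$. These numbers sum to $y_d+1$, so Dirichlet's integral gives
$$\mu_d^{y_d}=y_d!\int_{\sum_jz_j=0}\ \prod_j\frac{(t_{dj}+z_j)_+^{\nu_j-1}}{\Gamma(\nu_j)}\,dz,$$
where $dz$ is Lebesgue measure in $L_d-1$ of the coordinates. The latent vector $z$ transfers intensity among the pixels of the ray without changing the total.

The integrand is twice continuously differentiable because $\nu_j\ge4$, and its support in $z$ is bounded locally uniformly in $\theta$. Given $y$, the ratio $(t_{dj}+z_j)/\mu_d$ has the beta law with parameters $\nu_j$ and $y_d+1-\nu_j$ (it equals one if $L_d=1$). Its moment of order $-2$ is $y_d(y_d-1)/((\nu_j-1)(\nu_j-2))$. Hence
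$$\Psi_{dj}(y)=\frac{y_d(y_d-1)P_{dj}^2}{(\nu_j-2)\mu_d^2}\le\frac{y_d}{y_d-4L}\,\frac{y_dP_{dj}^2}{\alpha_{dj}\mu_d^2}.$$

*Comparison with $F_Y$.* Let $\chi_d$ equal $40$ for small counts and $y_d/(y_d-4L)$ for large counts. Put $\chi=\max_d\chi_d\le40$ and
$$\Delta=\max_d\max\Big\{\frac{y_d+1}{\mu_d},\ \frac{\mu_d}{y_d+1}\Big\}.$$
In both cases,
$$\sum_d\Psi_{dj}(y)\le\chi\Delta^2\sum_d\frac{P_{dj}(Pu)_d}{(y_d+1)u_j}=\chi\Delta^2\frac{(Mu)_j}{u_j}\le\chi\Delta^2D_{jj}.$$
Since $\Delta^{-1}F_Y\le M\le\Delta F_Y$, we have $\kappa^*(M)\le\Delta^2\kappa^*(F_Y)$, and so $D\le\Delta^3\kappa^*(F_Y)F_Y$. By (14),
$$F_X\le E[\chi\Delta^5]\,\kappa^*(F_Y)F_Y.$$

Assume (17). On the event that $|Y_d-\mu_d|\le\delta\mu_d$ for all $d$, every count is at least $0.9L/\delta\ge9L$, and $\chi\Delta^5=1+O(\delta)$. By the Poisson Chernoff bound, the complementary event has probability at most
$$2m\exp\big(-\delta^2\min_d\mu_d/3\big)\le2\delta^2/m.$$
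For a Poisson variable $N$ of mean $\mu\ge1$, the moment $E[((N+1)/\mu)^{10}]$ is bounded by an absolute constant, and $E[(\mu/(N+1))^{10}]\le10!$. Thus $E\Delta^{10}=O(m)$. By Cauchy–Schwarz, the complementary event contributes $O(\delta)$ to $E[\chi\Delta^5]$. All implied constants are absolute. ∎

Condition (17) involves only the detector means, so individual pixels may be arbitrarily cold. By contrast, $\kappa_{\rm SV}/\kappa^*$ is unchanged when $\theta$ is multiplied by a constant, and a longer exposure does not reduce it.

## V. CONCLUSION AND FUTURE WORK

For incoherent orthogonal systems, the least information of uncoupled complete data converges to the least Gaussian precision that simulates the channel. This can exceed the observed information by an unbounded factor. In ECT, the cold-pixel slowdown is forced by independence of the per-pixel data, and it disappears when only a factored likelihood is required.

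No uncoupled complete data can beat the best algebraic diagonal splitting in (1). The constructions of Section IV show that its rate can be approached by an exact latent-variable model, whose M step consists of $n$ scalar concave maximizations. We have not tested the resulting EM and Gibbs algorithms numerically.

Two constants remain undetermined. For nonorthogonal systems, Theorem 1 places $c(H)$ asymptotically between $\gamma$ and $\gamma\|H\|^2$. For ECT, the least universal $C$ for which $[F_X]_{jj}\le C\sum_dP_{dj}/\bar\theta_d$ is attainable lies between 4 and 40.
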